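# Equilibrium Selection in Unknown Matrix Games Using Adaptive Gains on Few Payoff Entries

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask which entries of an unknown $n\times n$ payoff matrix must be subsidized for an adaptive-gain controller to steer the replicator equation to a target from every interior state. We regard the available entries as a directed graph on the actions. We compare the largest relative rate $\rho$ at which the gains may change with an a priori bound $L\le\infty$ on payoff differences. For $\rho\neq L$, we obtain necessary and sufficient conditions for the three equilibrium selection problems that Zino, Ye, Calafiore, and Rizzo posed for two actions.

If $\rho>L$, one entry suffices to select a consensus, and one entry per action suffices to impose an interior set point. If $\rho<L$, a consensus whose action is the unique best reply on a known neighborhood can be reached with vanishing gain exactly when the graph has a spanning tree directed to the target. An arbitrary consensus can be stabilized exactly when there is also a loop at the target, and an interior set point can be imposed exactly when the graph is strongly connected.

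The consensus controllers use one gain and a constant $0$–$1$ control matrix. The set-point characterizations allow state-dependent control matrices. For constant control matrices, $C^1$ adaptation rates, $L=\infty$, and $n\ge3$, we give a partial answer: a loop or a directed triangle is also necessary, and $2n-3$ suitably placed entries suffice.

## 1 Introduction

The replicator equation describes a large population whose members imitate the actions that earn more [4, 5]. The state it approaches may be undesirable, and a policymaker may try to select another one by paying incentives. Two obstacles are common: the payoffs are poorly known, and only some kinds of interaction can be rewarded.

Zino, Ye, Calafiore, and Rizzo [1, 2] addressed the first obstacle for games with two actions. They add a gain $g$ to one entry of the payoff matrix and adapt it by the law $\dot g=\phi(x)g$, where $x$ is the population state. They study three problems: reaching a locally stable consensus, stabilizing an unstable one, and regulating to a mixed set point. Their results depend on which entry carries the gain. An off-diagonal entry moves the population away from an undesired consensus at any adaptation speed, but cannot stabilize an unstable target. A diagonal entry can do both, but the guarantee requires $\phi$ to exceed a payoff difference. Set-point regulation of coordination games is left open. The scheme has since been carried over to logit dynamics [3].

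Other related work falls into three groups. The first designs incentives with no restriction on the interactions that are rewarded. In [6, 7], a state-dependent subsidy stabilizes an equilibrium of an $n$-action replicator equation once its size exceeds a payoff-dependent threshold. Adaptive incentives for other learning models appear in [8, 9]. The second group asks which actuation patterns permit stabilization, for linear systems [10] and for adaptive-gain control of epidemics [11]. The third studies uncontrolled replicator equations with a known nonnegative matrix, called catalytic networks [5, 12]. There, permanence requires a strongly connected graph. The equilibrium of the cyclic network, the hypercycle, attracts the interior for $n\le4$ and is unstable for $n\ge5$.

In this paper, we ask a question that the contrast between entries in [1] suggests and that, to our knowledge, has not been studied: *for which sets of payoff entries does one adaptive-gain controller work for every game?* We draw an arc $j\to i$ when playing $i$ against $j$ may be subsidized. Let $\rho$ bound the relative rate of change of the gains, and let $L$ bound the payoff differences, with $L=\infty$ if no bound is known. Table 1 gives the answer.

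| Problem | $\rho>L$ | $\rho<L$ |
|---|---|---|
| Reaching consensus on action 1 (under Assumption 1) | an arc enters 1 | every vertex has a path to 1 |
| Stabilizing consensus on action 1 | a loop at 1 | a loop at 1, and every vertex has a path to 1 |
| Regulating to an interior state (state-dependent control matrices allowed) | an arc enters every vertex | the graph is strongly connected |

*Table 1: Necessary and sufficient conditions (Theorems 1–3). Loops count as arcs.*

For example, the number of entries needed to stabilize a consensus drops from $n$ to $1$ when $\rho$ reaches $L$. The controllers for the last column work at any speed and use no bound on the payoffs.

We then study set-point regulation with constant control matrices, as in [1]. Here a further obstruction appears. For $L=\infty$, $n\ge3$, and $C^1$ adaptation rates, the graph must contain a loop or a directed triangle (Theorem 4). We also construct controllers on a family of graphs that includes one with $2n-3$ arcs (Theorem 5). For $n=2$, the two off-diagonal entries are necessary and sufficient. This solves the coordination case left open in [1], using two entries and three gains.

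Section 2 presents the model, and Section 3 the controllers and problems. Sections 4–6 treat the three problems in turn. Section 7 lists what remains open.

## 2 Population Games and Replicator Equation

There are $n\ge2$ actions. A player who uses $i$ against $j$ earns $a_{ij}$, and $A=(a_{ij})$. The population state lies in the open simplex $\Delta=\{x\in\mathbb R^n: x_i>0,\ \sum_i x_i=1\}$ and evolves by

$$\dot x_i=x_i(r_i-x^\top r),\tag{1}$$

where the reward vector is $r=Ax$ in the absence of control. We often use Eq. (1) in the form

$$\frac{d}{dt}\ln\frac{x_i}{x_k}=r_i-r_k .\tag{2}$$

**Definition 1.** The *gap* of a game is $\operatorname{gap}(A)=\max_{i,k,j}(a_{ij}-a_{kj})$. For $L\in(0,\infty]$, $\mathcal A_L$ is the set of games with gap at most $L$.

Thus $(Ax)_i-(Ax)_k\le\operatorname{gap}(A)$, and $\mathcal A_\infty$ contains every game.

We write $\mathbf e_i$ for the unit vectors, $\mathbf 1$ for the all-one vector, $\|\cdot\|$ for the Euclidean norm, and $K=\max_{i,k}x_i(0)/x_k(0)$. The letters $c$ and $C$ denote positive constants that may change between occurrences. We use Barbalat's lemma [13]: a nonnegative, uniformly continuous, integrable function on $[0,\infty)$ tends to zero.

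## 3 Closed-loop Control Scheme

### 3.1 Adaptive-gain controller

A *pattern* is a set $E\subseteq\{1,\dots,n\}^2$ of entries that may be subsidized. Its *graph* has an arc $j\to i$ for each $(i,j)\in E$. In the terminology of [1], loops carry conformity gains and the other arcs carry innovation gains.

**Definition 2.** A *controller on $E$ with speed $\rho\in(0,\infty)$* is a finite family of pairs $(G_l,\phi_l)$ such that:

1. each control matrix $G_l:\Delta\to\mathbb R^{n\times n}$ is nonnegative, bounded, locally Lipschitz, and zero outside $E$;
2. each adaptation rate $\phi_l:\Delta\to[-\rho,\rho]$ is locally Lipschitz.

The closed loop is Eq. (1) with

$$r=\Big(A+\sum_l g_lG_l(x)\Big)x,\qquad \dot g_l=\phi_l(x)g_l .\tag{3}$$

The controller is *constant* if no $G_l$ depends on $x$ and every $\phi_l$ is $C^1$ on $\Delta$.

The controllers of [1] are constant and have one gain. Initial conditions always satisfy $x(0)\in\Delta$ and $g_l(0)>0$. Since $e^{-\rho t}\le g_l(t)/g_l(0)\le e^{\rho t}$, rewards are bounded on bounded time intervals. By Eq. (2), solutions exist for all $t\geq0$ and $x(t)$ stays in $\Delta$.

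### 3.2 Problem formulation

We label the actions so that the desired consensus is $\mathbf e_1$. The first problem uses the following counterpart of the basin estimate assumed in [1]. It is a form of $p$-dominance [14].

**Assumption 1.** For a known $\delta\in(0,1/2]$, we have $(Ax)_1>(Ax)_i$ for all $i\ne1$ and all $x$ in the closed simplex with $1-x_1<\delta$.

Given $E$, $\rho$, and $L$, each problem asks for a *single* controller on $E$ with speed $\rho$ that achieves its goal from every initial condition.

**Problem 1 (Consensus reaching).** For every $A\in\mathcal A_L$ that satisfies Assumption 1, $x(t)\to\mathbf e_1$ and all gains tend to zero.

**Problem 2 (Consensus stabilization).** For every $A\in\mathcal A_L$, $x(t)\to\mathbf e_1$ and all gains have finite limits.

**Problem 3 (Set-point regulation).** Given $\bar x\in\Delta$, for every $A\in\mathcal A_L$, $x(t)\to\bar x$ and all gains have finite limits.

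Each impossibility proof below gives failure on a set of initial conditions $(x(0),g(0))$ of positive measure. The results are therefore unchanged if success is required only almost everywhere. In the necessity parts of Theorems 1–3 we assume $L<\infty$, since $L=\infty$ may be replaced by any finite number larger than $\rho$.

The three problems share an obstruction: a slow gain cannot compensate for an opponent that disappears quickly.

**Lemma 1.** Let $\rho<L<\infty$, and let $S$ be a nonempty proper set of vertices that no arc leaves. Let $A\in\mathcal A_L$ satisfy $a_{kj}-a_{ij}=L$ for all $j,k\in S$ and $i\notin S$. Under any controller on $E$ with speed $\rho$, $\sum_{i\notin S}x_i(t)\to0$ for a nonempty open set of initial conditions.

*Proof.* Put $z=\sum_{i\notin S}x_i$ and $\Gamma=\sum_l g_l(0)\sup_{x,i,j}(G_l(x))_{ij}$. An action outside $S$ is subsidized only against opponents outside $S$. Hence, for $i\notin S$ and $k\in S$,

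$$r_i-r_k\le -L(1-z)+Lz+\Gamma e^{\rho t}z .$$

The derivative of $\ln(z/(1-z))$ is a weighted average of these differences. Thus $u=e^{\rho t}z/(1-z)$ satisfies

$$\dot u/u\le\rho-L+(2L+\Gamma)u .$$

If $u(0)<(L-\rho)/(2L+\Gamma)$, then $u$ decreases for all time, and $z\le u(0)e^{-\rho t}$. ∎

## 4 Consensus Reaching Problem

### 4.1 Subsidies along a tree

Suppose that every vertex has a path to $1$. The graph then contains a spanning tree $T$ directed to $1$. Let $\pi(j)$ be the successor of $j\neq1$ in $T$, call $j$ a *child* of $\pi(j)$, and define

$$G_T=\sum_{j\ne1}\mathbf e_{\pi(j)}\mathbf e_j^\top .$$

This matrix may subsidize undesired actions, so a larger gain can make $x_1$ decrease. The monotonicity arguments available for two actions therefore do not apply. We replace them with an integral estimate.

Consider one gain $g$ and a control matrix $G\in\{G_T,\ G_T+\mathbf e_1\mathbf e_1^\top\}$. Put $\ell=\operatorname{gap}(A)$ and

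$$\tau(t)=\int_0^t g\,ds,\qquad X_j(t)=\int_0^t gx_j\,ds,\qquad Y_i=\sum_jG_{ij}X_j .$$

Integration of Eq. (2) gives

$$x_i(t)/x_k(t)\le K\exp\big(Y_i(t)-Y_k(t)+\ell t\big).\tag{4}$$

**Lemma 2.** For every game and every positive continuous gain,

$$\int_0^t g(1-x_1)\,ds=\sum_{j\ne1}X_j(t)\le n^2\Big(\ell t+\ln\big(1+K\tau(t)\big)\Big).\tag{5}$$

*Proof.* Let $j\ne1$. We have $Y_{\pi(j)}\ge X_j$ and $x_j\le x_j/x_{\pi(j)}$. By Eq. (4),

$$\frac{d}{dt}e^{X_j}=gx_je^{X_j}\le Kg\,e^{Y_j+\ell t}.$$

The function $Y_j+\ell t$ is nonnegative and nondecreasing. Integration therefore yields $e^{X_j}\le(1+K\tau)e^{Y_j+\ell t}$, that is,

$$X_j\le\sum_{i:\,\pi(i)=j}X_i+\ell t+\ln(1+K\tau).$$

By induction from the leaves, $X_j\le n_j(\ell t+\ln(1+K\tau))$, where $n_j\le n$ counts $j$ and its descendants. Summing over $j\neq1$ proves the claim. ∎

### 4.2 Necessary and sufficient conditions

**Theorem 1.**

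1. If $\rho>L$, Problem 1 is solvable if and only if $(1,j)\in E$ for some $j$.
2. If $\rho<L$, Problem 1 is solvable if and only if every vertex has a path to $1$.

In both cases a constant controller with one gain suffices. In case 2, one may use $G_T$ and $\phi(x)=\rho(1-x_1-\delta/2)$.

*Proof.* **Necessity.** For a nonempty set $S\not\ni1$, consider the game with $a_{11}=L$, $a_{kj}=L$ for $j,k\in S$, and all other entries zero. It belongs to $\mathcal A_L$ and satisfies Assumption 1, because $\delta\le1/2$.

If $E$ has no entry in row 1, take $S=\{2,\dots,n\}$. Then $r_1-r_k\le L(2x_1-1)$ for $k\neq1$, so $x_1$ decreases whenever $x_1(0)<1/2$.

If $\rho<L$ and some vertices have no path to $1$, let $S$ be the set of these vertices. No arc leaves $S$, and Lemma 1 gives $x_1\to0$ on an open set.

**Sufficiency.** For $i\neq 1$ put $\mu_i=a_{11}-a_{i1}>0$. Letting $x$ tend to $(1-\delta)\mathbf e_1+\delta\mathbf e_j$ in Assumption 1 gives $a_{ij}-a_{1j}\le\mu_i(1-\delta)/\delta$ for $j\ne1$. Hence, on all of $\Delta$,

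$$(Ax)_i-(Ax)_1\le\mu_i\Big(\frac{1-x_1}{\delta}-1\Big).\tag{6}$$

*Case 1.* Take $G=\mathbf e_1\mathbf e_j^\top$. Let $\phi$ be a smooth function of $x_1$ with values in $[-\rho,\rho]$, equal to $\rho$ for $1-x_1\ge\delta$ and negative at $x_1=1$.

Suppose that $1-x_1(t)\ge\delta$ for all $t$, so that $g=g(0)e^{\rho t}$. The actions $i\neq1$ receive no subsidy, so $x_j\ge K^{-1}e^{-Lt}x_i$ for each of them. Summing gives $x_j\ge\delta e^{-Lt}/(nK)$. Thus $gx_j\to\infty$ and $r_1-r_i\to\infty$ for all $i\neq1$. This forces $x_1\to1$, a contradiction.

So $1-x_1<\delta$ at some time. From then on, by Eq. (6), $x_1$ increases and every ratio $x_i/x_1$ with $i\ne1$ decays exponentially. Hence $x\to\mathbf e_1$, and then $g\to0$.

*Case 2.* We first show that the gain grows at most linearly. By the adaptation law and Lemma 2,

$$g(t)-g(0)=\rho\sum_{j\ne1}X_j-\frac{\rho\delta}{2}\tau\le\rho n^2\ell t+\rho\Big(n^2\ln(1+K\tau)-\frac\delta2\tau\Big).$$

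The last bracket is bounded above on $\tau\ge0$. Thus $g(t)\le C(1+t)$.

Next, the right-hand side of Eq. (6) equals $\mu_i(\phi/(\rho\delta)-1/2)$. Integrating Eq. (2) gives, for $i\ne1$,

$$\ln\frac{x_i(t)}{x_1(t)}\le\ln K+\frac{\mu_i}{\rho\delta}\ln\frac{g(t)}{g(0)}-\frac{\mu_i}{2}t+\sum_{j:\,\pi(j)=i}X_j(t).$$

Suppose that $x_j$ decays exponentially for each child $j$ of $i$. Since $g\le C(1+t)$, the last sum is bounded and the second term is at most logarithmic in $t$. Hence $x_i$ decays exponentially as well. Induction from the leaves gives $x\to\mathbf e_1$. Finally, $\phi(x)\to-\rho\delta/2$, so $g\to0$. ∎

**Remark 1.** In case 2, the target need not be subsidized against every rival. The path $n\to n-1\to\dots\to1$ suffices, even if the intermediate actions are strictly dominated. The gain decays exponentially, so the total effort $\int_0^\infty g\,dt$ is finite.

## 5 Consensus Stabilization Problem

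We now drop Assumption 1. Near $\mathbf e_1$, almost all encounters are between players of action 1, which gives the entry $(1,1)$ a special role.

**Theorem 2.**

1. If $\rho\ge L$, Problem 2 is solvable if and only if $(1,1)\in E$.
2. If $\rho<L$, Problem 2 is solvable if and only if $(1,1)\in E$ and every vertex has a path to $1$.

One gain with $\phi(x)=\rho(1-x_1)$ suffices. The control matrix is $\mathbf e_1\mathbf e_1^\top$ in case 1 and $G_T+\mathbf e_1\mathbf e_1^\top$ in case 2.

*Proof.* **Necessity.** For a set $S$, let $A^S\in\mathcal A_L$ have all entries equal to $L$ in the rows of $S$ and equal to $0$ in the other rows.

Suppose that $(1,1)\notin E$. As in [1, Proposition 3], the subsidy to the target vanishes at the target. In the game $A^{\{2,\dots,n\}}$, bounded gains give $r_1-r_2\le C(1-x_1)-L$. If $x\to\mathbf e_1$, then $x_1/x_2$ eventually decreases, which is absurd.

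If $\rho<L$ and the set $S$ of vertices with no path to $1$ is nonempty, apply Lemma 1 to $A^S$.

**Sufficiency.** The gain is nondecreasing, and it is bounded exactly when $\int_0^\infty(1-x_1)\,dt<\infty$. In that event $g$ converges, $\dot x$ is bounded, and Barbalat's lemma gives $x\to\mathbf e_1$. It remains to bound the gain.

*Case 1.* We have $\frac{d}{dt}\ln x_1\ge(1-x_1)(gx_1-L)$. Thus $u=gx_1$ satisfies

$$\dot u\ge u(1-x_1)(\rho-L+u)\ge(1-x_1)u^2 .$$

Dividing by $u^2$ and integrating gives $\int_0^\infty(1-x_1)\,dt\le1/u(0)$.

*Case 2.* Suppose that $g\to\infty$. Then $t=o(\tau)$, and Lemma 2 gives $\sum_{j\neq1}X_j=o(\tau)$. Hence $Y_i=o(\tau)$ for $i\ne1$, whereas the loop gives $Y_1\ge X_1=\tau-o(\tau)$. By Eq. (4), $x_i\le Ke^{-\tau/2}\le Ke^{-t}$ for $i\neq1$ and large $t$. Then $1-x_1$ is integrable and $g$ is bounded, a contradiction. ∎

**Remark 2.** For the prisoner's dilemma, [1, Theorem 3] requires the adaptation rate to exceed a payoff difference. Theorem 2 shows that some condition of this kind is unavoidable with the conformity entry alone. It also shows that none is needed if the same gain is placed on the innovation entry too.

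## 6 Set-point Regulation Problem

### 6.1 A common design

Fix $\bar x\in\Delta$ and write $y_i=\ln(x_i/\bar x_i)$. For $y\in\mathbb R^n$, let $\operatorname{osc}(y)=\max_iy_i-\min_iy_i$.

**Definition 3.** A *storage function* is a smooth $W:\mathbb R^n\to[0,\infty)$ that is invariant under adding multiples of $\mathbf 1$, tends to infinity with $\operatorname{osc}(y)$, and has a bounded gradient that vanishes at $0$.

Put $w(x)=\nabla W(y)$. Then $w^\top\mathbf 1=0$, $\|w(x)\|\le C\|x-\bar x\|$, and $\dot W=w^\top r$ along solutions.

We use $n+1$ gains. The gains $g_1,\dots,g_n$ offset the unknown payoffs at $\bar x$. For $i\geq1$, the matrix $G_i$ is zero outside row $i$ and satisfies $s_i(x):=(G_i(x)x)_i>0$. Its adaptation rate is

$$\phi_i=-\theta\,w_is_i,\tag{7}$$

with $\theta>0$ so small that $|\phi_i|\le\rho$.

The gain $g_0$ supplies damping, measured by $\Psi(x)=-w(x)^\top G_0(x)x$. Its rate is any smooth $\phi_0:\Delta\to[0,\rho]$ with

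$$c\|x-\bar x\|^2\le\phi_0(x)\le C\|x-\bar x\|^2,\qquad \phi_0(x)=\rho\ \text{ if }\ \|x-\bar x\|\ge\tfrac12\min_i\bar x_i .\tag{8}$$

For the analysis only, choose $\gamma_i>0$ such that $(A\bar x)_i+\gamma_is_i(\bar x)$ does not depend on $i$. Define

$$V=W+\frac1\theta\sum_{i=1}^n(g_i-\gamma_i\ln g_i).$$

The gain terms are those of the Lyapunov function in [1, Theorem 4]. The function $V$ is bounded below, and Eq. (7) gives

$$\dot V=D(x)-g_0\Psi(x),\qquad D(x)=\sum_iw_i(x)\big((Ax)_i+\gamma_is_i(x)\big).\tag{9}$$

Since $w^\top\mathbf 1=0$, we may subtract from each bracket its value at $\bar x$. The brackets are bounded and Lipschitz near $\bar x$, so

$$|D(x)|\le C\|x-\bar x\|^2 .\tag{10}$$

The first step of the next proof is the classical argument of high-gain adaptive stabilization [15].

**Lemma 3.** Suppose that $\Psi(x)\ge\kappa(x)\|x-\bar x\|^2$ with $\kappa\ge0$. Consider a solution for which $g_0\to\infty$ would imply $g_0\kappa(x)\to\infty$; this holds for all solutions if $\kappa$ is a positive constant. Then $x\to\bar x$ and all gains have positive finite limits.

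*Proof.* If $g_0\to\infty$, Eqs. (9) and (10) give $\dot V\le-\|x-\bar x\|^2$ for large $t$. Then $\phi_0(x(t))$ is integrable and $g_0$ is bounded, a contradiction. So $g_0$ increases to a finite limit $g_0^*$, and $\|x-\bar x\|^2$ is integrable by Eq. (8).

It follows that $|D(x(t))|$ is integrable. The function $V-\int_0^tD\,ds$ is nonincreasing and bounded below, so $V$ converges. Hence the solution stays in a compact subset of $\Delta\times(0,\infty)^{n+1}$. Barbalat's lemma gives $x\to\bar x$.

The $\omega$-limit set is connected and invariant, and $x=\bar x$ and $g_0=g_0^*$ on it. Invariance forces all rewards to be equal there. This confines $(g_1,\dots,g_n)$ to a line. The function $V$ is constant on the $\omega$-limit set and strictly convex along that line. So the set has at most two points and, being connected, exactly one. ∎

### 6.2 State-dependent control matrices

**Theorem 3.** Let $\bar x\in\Delta$, and allow the control matrices to depend on $x$ as in Definition 2.

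1. If $\rho>L$, Problem 3 is solvable if and only if $E$ has an entry in every row.
2. If $\rho<L$, Problem 3 is solvable if and only if the graph is strongly connected.

*Proof.* **Necessity.** If row $i$ has no entry, take the game $A^S$ in which $S$ consists of all the other actions. Then $r_i-r_k\le-L$ for $k\neq i$, so $x_i\to0$. If the graph is not strongly connected, some nonempty proper set $S$ is left by no arc. For $\rho<L$, Lemma 1 applied to $A^S$ excludes convergence to $\bar x$.

**Sufficiency.** *Case 1.* Take

$$W(y)=\ln\sum_i\bar x_ie^{y_i}+\ln\sum_i\bar x_ie^{-y_i}.$$

This is a storage function; it is nonnegative by the Cauchy–Schwarz inequality. On $\Delta$, put

$$m=e^{-W}=\Big(\sum_i\bar x_i^2/x_i\Big)^{-1}\le1,\qquad \omega_i=m\bar x_i^2/x_i .$$

Then $\omega$ is a probability vector and $w=x-\omega$.

Choose an entry $(i,j_i)\in E$ in each row, and set

$$G_i=\frac{m}{x_{j_i}}\mathbf e_i\mathbf e_{j_i}^\top,\qquad G_0=\sum_i(1-w_i)G_i .$$

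These matrices are nonnegative, and they are bounded because $m\le x_j/\bar x_j^2$. We obtain $s_i=m$ and $\Psi=m\|w\|^2$. Moreover,

$$\sum_iw_i\frac{x_i-\bar x_i}{\bar x_i}=\sum_i\frac{x_i^2}{\bar x_i}-m\ge\sum_i\frac{(x_i-\bar x_i)^2}{\bar x_i}\ge\|x-\bar x\|^2 .$$

Thus $\|w\|\ge\|x-\bar x\|\min_i\bar x_i$, and we may take $\kappa=m\min_i\bar x_i^2$ in Lemma 3.

Suppose that $g_0\to\infty$. We must show that $g_0m\to\infty$. Fix $\beta\in(L/\rho,1)$. As $w$ is a difference of probability vectors, $D\le L+Cm$. Choose $m_0\in(0,1/2)$ with $L+Cm_0\le\beta\rho$.

- Where $m\le m_0$, some $x_i$ is below $\bar x_i/2$. So $\phi_0=\rho$ and $\dot V\le\beta\phi_0$.
- Where $m\geq m_0$, Eqs. (9) and (10) give $\dot V\le0$ once $g_0$ is large.

Hence $\dot V\le\beta\frac{d}{dt}\ln g_0$ for large $t$. Integration gives $W\le C+\beta\ln g_0$. Therefore $g_0m\ge c\,g_0^{1-\beta}\to\infty$, and Lemma 3 applies.

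*Case 2.* Take the relative entropy $W(y)=\ln\sum_i\bar x_ie^{y_i}-\bar x^\top y$, for which $w=x-\bar x$. With $(\cdot)_+$ denoting the positive part, set

$$G_i=\sum_{j:\,(i,j)\in E}\mathbf e_i\mathbf e_j^\top,\qquad G_0=\sum_i(\bar x_i-x_i)_+G_i .$$

Then $\Psi=\sum_i(\bar x_i-x_i)_+^2\,s_i(x)$ is continuous on the closed simplex.

For $x\neq\bar x$ in the closed simplex, the set $\{i:x_i<\bar x_i\}$ is nonempty and proper. By strong connectivity, some arc $j\to i$ enters it from outside. Then $s_i(x)\ge x_j\ge\bar x_j$, so $\Psi(x)>0$.

Near $\bar x$, all the $s_i$ are bounded away from zero, and $\sum_i(\bar x_i-x_i)_+^2\ge\|x-\bar x\|^2/(4n)$. By compactness, $\Psi\ge c\|x-\bar x\|^2$ everywhere, and Lemma 3 applies. ∎

### 6.3 Constant control matrices

In Theorems 1 and 2, state dependence of the control matrices brings no advantage. For set-point regulation it does, as we show first. We use two facts.

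**(F1)** For a complete $C^1$ vector field, the initial conditions whose solutions converge to some equilibrium having an eigenvalue with positive real part form a null set. The equilibria need not be isolated. This is [16, Theorem 2], a consequence of the center-stable manifold theorem, applied to the time-one map.

**(F2)** If the eigenvalues $\alpha_j+\mathrm i\beta_j$ of a real matrix $H$ all have $\alpha_j\le0$, then

$$\operatorname{tr}H^3=\sum_j(\alpha_j^3-3\alpha_j\beta_j^2)\ge\sum_j\alpha_j^3\ge(\operatorname{tr}H)^3 .$$

The last inequality is strict if at least two $\alpha_j$ are negative. This is a form of the second Routh–Hurwitz condition. Power sums are used in a related way for spectra of nonnegative matrices in [17].

**Theorem 4.** Let $n\ge3$ and $L=\infty$. If a constant controller solves Problem 3, then the graph is strongly connected and contains a loop or a directed cycle of length three.

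*Proof.* Strong connectivity follows from Theorem 3. Suppose that there is no loop and no directed triangle, and fix a constant controller. Consider the pure coordination games

$$A=M\operatorname{diag}(\bar x)^{-1},\qquad M>0 .$$

A successful solution converges to an equilibrium $(\bar x,\bar g)$ with $\bar g\ge0$. We regard the closed loop as a complete $C^1$ vector field in $y\in\mathbb R^n/\mathbb R\mathbf 1$ and in real gains of either sign. By (F1), it suffices to show that, for large $M$, every such equilibrium has an eigenvalue with positive real part.

*Step 1: linearization.* Let $\bar G=\sum_l\bar g_lG_l$. Since $A\bar x=M\mathbf 1$, equilibrium requires $\bar G\bar x=k\mathbf 1$ for some $k\ge0$. Write $\bar G\operatorname{diag}(\bar x)=kQ$ with $Q$ row-stochastic. If $k>0$, then $Q$ vanishes outside $E$.

Let $\tilde Q$ be the map induced by $Q$ on $\mathbb R^n/\mathbb R\mathbf 1$, so that $\operatorname{tr}\tilde Q^j=\operatorname{tr}Q^j-1$. Modulo $\mathbf 1$ we have $\dot y=r$, and $\partial x/\partial y=\operatorname{diag}(\bar x)-\bar x\bar x^\top$ at $\bar x$. Therefore

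$$J:=\partial\dot y/\partial y=MI+k\tilde Q .$$

A gain with $\bar g_l=0$ has a row in the Jacobian that vanishes off the diagonal. Deleting that row and column removes one eigenvalue and preserves the others. For the remaining gains we use the coordinates $\ln g_l$. The reduced Jacobian is

$$H=\begin{bmatrix}J&U\\ \Phi&0\end{bmatrix},\qquad \operatorname{tr}H=(n-1)M+k(\operatorname{tr}Q-1).\tag{11}$$

The columns of $U$ are represented by the vectors $\bar g_lG_l\bar x$, whose entries lie in $[0,k]$. The rows of $\Phi$ are the derivatives of the $\phi_l$ with respect to $y$ at $\bar x$. Hence $N=U\Phi$ satisfies $\|N\|\le Ck$, with $C$ independent of $M$ and $\bar g$.

Block multiplication gives $\operatorname{tr}H^3=\operatorname{tr}J^3+3\operatorname{tr}(JN)$. By the Schur complement formula, the nonzero eigenvalues of $H$ are the nonzero roots of $\det(\lambda^2I-\lambda J-N)$.

*Step 2: the gains must be much larger than $M$.* Suppose that, along a sequence $M\to\infty$, there are equilibria at which $H$ has no eigenvalue with positive real part. Eq. (11) excludes $k=0$. The assumption on the graph then gives $\operatorname{tr}Q=\operatorname{tr}Q^3=0$, and Eq. (11) gives $k\ge(n-1)M$.

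Pass to a subsequence with $Q\to Q_*$ and $M/k\to\eta\ge0$. Since $N/k^2\to0$,

$$\det\big(\nu^2I-\nu J/k-N/k^2\big)\to\nu^{n-1}\det\big((\nu-\eta)I-\tilde Q_*\big).$$

By continuity of roots, all $n-1\ge2$ eigenvalues of $\tilde Q_*$ have real part at most $-\eta$. If $\eta>0$, the strict form of (F2) gives $-1=\operatorname{tr}\tilde Q_*^3>(\operatorname{tr}\tilde Q_*)^3=-1$. Therefore $\eta=0$.

*Step 3: such gains fail as well.* Expand $J=MI+k\tilde Q$, using $\operatorname{tr}\tilde Q=\operatorname{tr}\tilde Q^3=-1$. The terms in $k^3$ cancel, and (F2) gives

$$0\le\operatorname{tr}H^3-(\operatorname{tr}H)^3=3Mk^2(\operatorname{tr}Q^2-n)+O(M^2k)+O(k^2).$$

Dividing by $Mk^2$ and passing to the limit yields $\operatorname{tr}Q_*^2\ge n$. The eigenvalues of the stochastic matrix $Q_*$ lie in the closed unit disk, so they all equal $\pm1$. Those of $\tilde Q_*$ have nonpositive real part, so they all equal $-1$. Then $-1=\operatorname{tr}\tilde Q_*=-(n-1)$, which contradicts $n\ge3$. ∎

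We now construct constant controllers on sparse graphs. An *insertion* at a vertex $u$ adds a new vertex $v$, an arc $j\to v$ for each existing arc $j\to u$, and the arc $v\to u$.

**Theorem 5.** Suppose that the graph has a spanning subgraph obtained from a directed cycle of length one, two, or three by zero or more insertions. Then, for every $\bar x\in\Delta$ and every $\rho>0$, a constant controller with $n+1$ gains solves Problem 3 with $L=\infty$.

*Proof.* For $y\in\mathbb R^n$, put

$$z_i=e^{y_i},\qquad Z=\max_iz_i,\qquad d=\min\{1,\operatorname{osc}(y)\}.$$

We construct a row-stochastic $Q$ supported on the subgraph, a storage function $W$, and $c>0$ such that

$$\nabla W(y)^\top Qz\le-cZd^2\qquad\text{for all }y.\tag{12}$$

This suffices. Take $G_0=Q\operatorname{diag}(\bar x)^{-1}$ and $G_i=\mathbf e_i\mathbf e_i^\top Q$. On $\Delta$ we have $G_0x=Qz$ and $\min_iz_i\le1\le Z$, which implies $\|x-\bar x\|\le2d$. Thus $\Psi\ge c\|x-\bar x\|^2/4$, and Lemma 3 applies.

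*Step 1: cycles.* For one vertex, take $Q=1$ and $W=0$. For $n=2,3$, let $Q$ be the permutation matrix of the cycle, and let

$$W=\ln\Big(\frac1n\sum_iz_i\Big)-\frac1n\sum_iy_i .$$

With $p=z/\sum_iz_i$, direct computation gives

$$\nabla W^\top Qz=\Big(\sum_iz_i\Big)\Big(p^\top Qp-\frac1n\Big)=-\frac{\sum_iz_i}{n-1}\,\Big\|p-\frac1n\mathbf 1\Big\|^2 .$$

Since $\max_ip_i-\min_ip_i\ge(1-e^{-\operatorname{osc}(y)})/n\ge d/(2n)$, Eq. (12) follows.

*Step 2: an insertion.* Let $(Q,W)$ satisfy Eq. (12), and insert $v$ at $u$. The symbols $y,z,Z,d$ refer to the old vertices, and primed symbols to all vertices. By Definition 3, there is $B\geq1$ with $|\partial_iW|\le Bd$ for all $i$.

Let $Q_u$ be row $u$ of $Q$. For $\varepsilon\in(0,1)$, define $Q'$ by keeping the other old rows and setting

$$Q'_v=Q_u,\qquad Q'_u=(1-\varepsilon)Q_u+\varepsilon\mathbf e_v^\top,$$

where old rows are extended by a zero. This matrix is stochastic and supported on the new graph. The function

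$$W'=W+8B\ln\cosh\frac{y_v-y_u}{2}$$

is a storage function. Put

$$\sigma=z_u+z_v,\qquad q=\tanh\frac{y_v-y_u}2=\frac{z_v-z_u}{\sigma},\qquad \xi=z_u-Q_uz .$$

Then $|\xi|\le Zd$ and $z_v-Q_uz=\sigma q+\xi$. Consequently,

$$\begin{aligned}\nabla W'^\top Q'z'&=\nabla W^\top Qz-\varepsilon(\sigma q+\xi)(4Bq-\partial_uW)\\&\le-cZd^2+\varepsilon B\big(-4\sigma q^2+\sigma d|q|+4Zd|q|+Zd^2\big).\end{aligned}\tag{13}$$

We bound the mixed terms by

$$\sigma d|q|\le2\sigma q^2+4Zd|q|,\qquad 8Zd|q|\le\sigma q^2+48Zd^2 .$$

The first inequality is clear if $|q|\ge1/2$. Otherwise $z_v<3z_u$, and it follows from $\sigma\le4Z$. The second is clear if $d=1$. Otherwise $\sigma\ge z_u\ge Z/3$, and it follows from $8d|q|\le q^2/3+48d^2$.

Choose $\varepsilon\le c/(98B)$. Then Eq. (13) gives

$$\nabla W'^\top Q'z'\le-\tfrac c2Zd^2-\varepsilon B\sigma q^2 .$$

To recover Eq. (12), we check that $Z'd'^2\le C(Zd^2+\sigma q^2)$.

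- If $z_v\ge3Z$, then $q\ge1/2$ and $Z'\le\sigma$, so $Z'd'^2\le4\sigma q^2$.
- If $z_v<3Z$ and $d=1$, then $Z'd'^2\le3Zd^2$.
- If $z_v<3Z$ and $d<1$, then $Z\le3\sigma$ and $d'\le d+\min\{1,|y_v-y_u|\}\le d+3|q|$. Hence $Z'd'^2\le6Zd^2+162\sigma q^2$.

This completes the induction. ∎

**Example 1.** For $n\ge3$, consider

$$E_n=\{(i,i+1):1\le i<n\}\cup\{(i,1):3\le i\le n\}.$$

The graph of $E_3$ is a directed triangle, and $E_{n+1}$ arises from $E_n$ by an insertion at $n$. These $2n-3$ off-diagonal entries therefore allow a constant controller to regulate every $n$-action game to a prescribed interior state.

**Corollary 1.** Consider Problem 3 with constant controllers.

1. For $n=2$ and any $\rho$ and $L$, it is solvable if and only if $E$ contains $(1,2)$ and $(2,1)$.
2. For $L=\infty$, it is solvable on a directed $n$-cycle if and only if $n\le3$.
3. For $L=\infty$, the least number of entries is $n$ for $n=2,3$. For $n\ge4$ it lies between $n+1$ and $2n-3$; in particular, it is five for $n=4$.

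*Proof.* All upper bounds and sufficiency claims follow from Theorem 5 and Example 1.

For necessity in item 1, suppose by symmetry that $(1,2)\notin E$. Step 1 in the proof of Theorem 4 holds for every pattern and for $n=2$. Use it with $M$ so small that $A\in\mathcal A_L$. Either $k=0$ or $Q_{11}=1$, so Eq. (11) gives $\operatorname{tr}H\ge M>0$. Then (F1) applies.

Necessity in item 2 is Theorem 4. For item 3, a strongly connected graph has at least $n$ arcs, with equality only for a directed $n$-cycle. ∎

**Remark 3.** The threshold in item 2 is one less than the classical stability threshold of the hypercycle [5]. The equilibrium of the four-member hypercycle attracts the whole interior, but it has a pair of purely imaginary eigenvalues. Raising the gains does not supply the linear damping needed against a strong coordination game.

## 7 Conclusion

In this paper, we characterized the sets of payoff entries through which one adaptive-gain controller can select an equilibrium in all $n$-action games of a given class. The answer changes when the adaptation speed crosses the bound on payoff differences. Above that bound, it depends only on the rows of the actions to be promoted. Below it, the subsidies must also form paths from all other actions to the desired ones, and then no bound on the payoffs is needed.

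Two questions are not settled here. First, we treated the critical speed $\rho=L$ only for consensus stabilization. Second, for set-point regulation with constant control matrices and $n\ge3$, Theorems 4 and 5 do not give a full characterization. In particular, we do not know whether the least number of entries is $n+o(n)$.
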